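# PIECEWISE SMOOTHNESS OF NIKAIDO-ISODA REFORMULATIONS UNDER CONSTANT RANK CONDITIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a player convex generalized Nash equilibrium problem are the feasible zeros of a regularized Nikaido-Isoda gap function. Dreves, Kanzow, and Stein showed that this function is piecewise continuously differentiable on the feasible set if the data are twice continuously differentiable, every strategy set at a feasible point has a Slater point or is a singleton, and a constant rank condition holds. We give a short proof of this theorem under the same hypotheses. It eliminates variables and passes to the limit in a quadratic growth inequality, so that the classical implicit function theorem suffices and no multipliers have to be tracked. The argument also covers their unconstrained reformulation, provided that a certain projection is piecewise smooth and the singleton strategy sets are of a specified form. Examples show that neither proviso can be omitted.

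**Key Words:** Generalized Nash equilibrium problem; player convex; Nikaido-Isoda function; $PC^1$ mapping; constant rank; quadratic growth.

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with players $\nu=1,\dots,N$. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, has the cost function $\theta_\nu:\mathbb R^n\to\mathbb R$, and is confined to
$$X_\nu(x^{-\nu}):=\{y^\nu\in\mathbb R^{n_\nu}\mid g^\nu(y^\nu,x^{-\nu})\le0\},$$
where $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$. Put
$$\Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N}),\qquad W:=\{x\mid x\in\Omega(x)\}.$$
A point $x\in W$ is an *equilibrium* if $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $X_\nu(x^{-\nu})$ for every $\nu$. The game is always taken to be *player convex*, in the following sense.

**Assumption 1.1** *The functions $\theta_\nu$ and $g_i^\nu$ are continuous on $\mathbb R^n$ and convex in $x^\nu$.*

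Extending work on jointly convex games [1, 5], Dreves, Kanzow, and Stein [2] reformulated such a GNEP as a constrained optimization problem and, for a large subclass, as an unconstrained one. Their central result [2, Corollary 3.11] is the $PC^1$ property of the constrained objective function. It requires $C^2$ data, strategy sets that have a Slater point or are singletons, and a constant rank condition. Further differentiability properties are studied in [4].

The proof in [2] follows Ralph and Dempe [13]; see also [6, 11]. It obtains continuity from Hogan's theory of point-to-set maps [7], multipliers from Janin's theorem [8], and the stability of a family of index sets from [6, 13]. It then applies the implicit function theorem to KKT systems and proves that the multipliers converge, in order to identify the resulting branches with the solution. Lu [10] treats more general variational conditions by normal maps and degree theory.

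Our proof needs none of these results. For each fixed parameter, the objective of a player grows quadratically on a manifold defined by some of the active constraints. The growth constant is the regularization parameter, so the resulting bound on the reduced Hessian survives a passage to the limit. This is all that the implicit function theorem requires. Multipliers occur only at a fixed parameter, and they need not exist at the reference point.

The ingredients are classical. Quadratic growth on an active manifold is a standard tool in sensitivity analysis, see Lewis [9], and the removal of dependent constraints under constant rank goes back to [8]. The maximum function in Lemma 3.1 is the improvement function of the method of centers, cf. [15]. Our contribution is to combine these ideas into a short proof, which we have not seen elsewhere.

We prove [2, Corollary 3.11] as stated, together with the reformulation and continuity theorems [2, Theorems 2.2, 2.7, 3.5, 4.1]. Three other statements, namely [2, Theorems 3.10, 4.4 and Corollary 4.5], are false as worded. Their proofs use the existence of multipliers and, in the last two cases, the $PC^1$ property of a projection. Neither follows from the rank condition stated there. We give counterexamples and prove corrected versions. All numbers and comments refer to the October 2010 preprint of [2], which we have not compared with the journal version.

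Section 2 recalls the two reformulations. Section 3 contains the new argument, which is applied to the constrained problem in Section 4 and to the unconstrained one in Section 5. Section 6 concludes.

**Notation:** The norm is Euclidean, $P_X$ is the projection onto a nonempty closed convex set $X$, and $g_J:=(g_j)_{j\in J}$. A *Slater point* satisfies all constraints strictly. A function on $S\subseteq\mathbb R^n$ is $PC^1$ *on $S$ near* $x^*\in S$ if there are an open neighbourhood $U$ of $x^*$ and finitely many $C^1$ functions on $U$, called *pieces*, such that the function is continuous on $U\cap S$ and agrees with some piece at each point of $U\cap S$. Compositions of $PC^1$ functions are $PC^1$.

Apart from elementary calculus and convexity, we use three textbook results:

- the implicit function theorem, including local uniqueness;
- the existence of KKT multipliers at a solution of a differentiable convex program with a Slater point [14, Section 28];
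- Carathéodory's theorem: a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.

## 2 The Constrained and the Unconstrained Reformulation

The results of this section come from [2] and rest on the standard arguments, which we include for completeness. For $\alpha\ge0$, the (regularized) Nikaido-Isoda function, cf. [3], is
$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$
From now on let $\alpha>0$. If $\Omega(x)\neq\emptyset$, the strongly concave function $\Psi_\alpha(x,\cdot)$ has a unique maximizer $y_\alpha(x)$ over the closed convex set $\Omega(x)$. Put $V_\alpha(x):=\Psi_\alpha(x,y_\alpha(x))$.

**Theorem 2.1** *Under Assumption 1.1, we have $V_\alpha\ge0$ on $W$, and the following are equivalent:*

*(a) $x$ is an equilibrium;*

*(b) $x\in W$ and $V_\alpha(x)=0$;*

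*(c) $\Omega(x)\ne\emptyset$ and $y_\alpha(x)=x$.*

**Proof.** Each statement implies $x\in W$, so let $x\in W$. Then $V_\alpha(x)\ge\Psi_\alpha(x,x)=0$, with equality exactly if $x$ is the maximizer. Thus (b) and (c) are equivalent.

Since $\Omega(x)$ is a product, (a) means that $\Psi_0(x,\cdot)\le0$ on $\Omega(x)$, and this implies (b). Conversely, (b) and concavity give, for $y\in\Omega(x)$ and $0<t\le1$,
$$t\,\Psi_0(x,y)\le\Psi_0\big(x,x+t(y-x)\big)\le\frac\alpha2t^2\|y-x\|^2 .$$
Divide by $t$ and let $t\downarrow0$ to obtain (a). $\square$

For the unconstrained reformulation, let $X$ be the closed convex hull of $W$.

**Assumption 2.2** *We have $W\ne\emptyset$, and $\Omega(p)\neq\emptyset$ for every $p\in X$.*

For $x\in\mathbb R^n$ and $\gamma>0$, let $\bar y_\gamma(x)$ maximize $\Psi_\gamma(x,\cdot)$ over $\Omega(P_X[x])$, and let $\bar V_\gamma(x)$ be the maximal value. On $X$ these functions coincide with $y_\gamma$ and $V_\gamma$. Fix $\beta>\alpha$ and $c>0$, and define the following variant of the D-gap function, cf. [12]:
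$$\bar V_{\alpha\beta}(x):=\bar V_\alpha(x)-\bar V_\beta(x)+c\|x-P_X[x]\|^2 .$$

**Theorem 2.3** *Under Assumptions 1.1 and 2.2, the function $\bar V_{\alpha\beta}$ is nonnegative on $\mathbb R^n$, and its zeros are exactly the equilibria.*

**Proof.** From $\bar V_\alpha(x)\ge\Psi_\alpha(x,\bar y_\beta(x))$ we get
$$\bar V_{\alpha\beta}(x)\ge\frac{\beta-\alpha}2\|x-\bar y_\beta(x)\|^2+c\|x-P_X[x]\|^2\ge0 .$$
A zero therefore lies in $X$ and satisfies $x=y_\beta(x)$, so it is an equilibrium by Theorem 2.1. At an equilibrium, all three terms defining $\bar V_{\alpha\beta}$ vanish by the same theorem. $\square$

## 3 Smoothness Properties of a Parametric Convex Program

Both reformulations lead to programs of the form
$$\min_{y\in\mathbb R^k}\ f(z,y)\quad\text{s.t.}\quad y\in C(z):=\{y\mid g_i(z,y)\le0,\ i=1,\dots,m\},\tag{1}$$
where $z$ ranges over an arbitrary set $D\subseteq\mathbb R^d$. Throughout this section, we assume that

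- $f$ and all $g_i$ are continuous on $\mathbb R^d\times\mathbb R^k$;
- $f(z,\cdot)-\frac\alpha2\|\cdot\|^2$ and all $g_i(z,\cdot)$ are convex;
- $C(z)\ne\emptyset$ for all $z\in D$.

Then (1) has a unique solution $y(z)$ for $z\in D$. We fix $z^*\in D$ and write $y^*:=y(z^*)$.

**Lemma 3.1** *If $C(z^*)$ has a Slater point or is a singleton, then $y:D\to\mathbb R^k$ is continuous at $z^*$.*

**Proof.** Put $H:=\max\{f-f(z^*,y^*),g_1,\dots,g_m\}$ in the Slater case, and $H:=\max_ig_i$ in the singleton case. Either way, $H$ is continuous and convex in $y$, and $H(z^*,y)\le0$ holds exactly for $y=y^*$.

Given $\varepsilon>0$, let $2\delta>0$ be the minimum of $H(z^*,\cdot)$ on the sphere $\|y-y^*\|=\varepsilon$. For $z$ near $z^*$, we have $H(z,y^*)<\delta$, while $H(z,\cdot)>\delta$ on this sphere. By convexity, $H(z,y)\le\delta$ then forces $\|y-y^*\|<\varepsilon$. So it suffices to show that $H(z,y(z))\le\delta$ for $z\in D$ near $z^*$.

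In the singleton case, this follows from feasibility. In the Slater case, move a Slater point towards $y^*$ to get a Slater point $w$ with $f(z^*,w)<f(z^*,y^*)+\delta$. For $z$ near $z^*$, the point $w$ remains feasible, and $f(z,y(z))\le f(z,w)<f(z^*,y^*)+\delta$. $\square$

For the rest of this section, let $f$ and $g$ be $C^2$, and put $I(z):=\{i\mid g_i(z,y(z))=0\}$.

**Definition 3.2** *A parameter $z\in D$ is* regular *if at least one of the following holds:*

*(R1) KKT multipliers exist at $y(z)$;*

*(R2) the rank of $\{\nabla_yg_i(z,y)\}_{i\in I(z)}$ is constant for $y$ near $y(z)$.*

Our main theorem needs only (R1). We include (R2) to cover Janin's constant rank condition without appealing to his theorem.

**Lemma 3.3** *For each regular $z$, there is a set $J\subseteq I(z)$ such that the gradients $\nabla_yg_j(z,y(z))$, $j\in J$, are linearly independent and*
$$f(z,y)\ge f(z,y(z))+\frac\alpha2\|y-y(z)\|^2\quad\text{for all $y$ near $y(z)$ with } g_J(z,y)=0.\tag{2}$$

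The neighbourhood in (2) may depend on $z$.

**Proof.** Under (R1), Carathéodory's theorem provides multipliers $\lambda_j\ge0$ supported on a set $J\subseteq I(z)$ with independent gradients. The Lagrangian $f(z,\cdot)+\sum_{j\in J}\lambda_jg_j(z,\cdot)$ is strongly convex with modulus $\alpha$, is stationary at $y(z)$, and equals $f(z,\cdot)$ wherever $g_J(z,\cdot)=0$. This gives (2).

Under (R2), let $J$ index a maximal independent subfamily of the active gradients at $y(z)$. Near $y(z)$, the equation $g_J(z,\cdot)=0$ defines a connected manifold. There, by (R2), the gradient of each $g_i(z,\cdot)$ with $i\in I(z)$ is a combination of those indexed by $J$. Hence these functions are constant, and thus zero, on the manifold. The other constraints remain negative, so the manifold lies locally in $C(z)$. On $C(z)$, the inequality in (2) follows from strong convexity and $\nabla_yf(z,y(z))^T(y-y(z))\ge0$. $\square$

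**Theorem 3.4** *Let $f$ and $g$ be $C^2$, and let $y:D\to\mathbb R^k$ be continuous at $z^*$. Suppose that, for each $J\subseteq I(z^*)$,*
$$\operatorname{rank}\{\nabla_yg_j(z,y(z))\}_{j\in J}\ \text{ is constant for $z\in D$ near $z^*$.}\tag{3}$$
*Then there are finitely many $C^1$ functions on a neighbourhood $U$ of $z^*$ such that, at every regular $z\in U\cap D$, one of them takes the value $y(z)$.*

**Proof.** For $J\subseteq\{1,\dots,m\}$, let $D_J$ be the set of all $z\in D$ for which $J$ has the properties in Lemma 3.3. These finitely many sets cover the regular parameters. Hence it suffices to show that $y(\cdot)$ agrees with a single $C^1$ function on $D_J$ near $z^*$.

We may assume that $z^*$ lies in the closure of $D_J$, since otherwise there is nothing to prove. Then $J\subseteq I(z^*)$ by continuity, and the gradients $\nabla_yg_j(z^*,y^*)$, $j\in J$, are independent by (3).

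Split the coordinates as $y=(u,v)$ so that $\nabla_vg_J(z^*,y^*)$ is square and nonsingular, and write $y(z)=(u(z),v(z))$ and $u^*:=u(z^*)$. By the implicit function theorem, the equation $g_J(z,u,v)=0$ is equivalent near $(z^*,y^*)$ to $v=\varphi(z,u)$, where $\varphi$ is $C^2$. Define the $C^2$ function
$$F(z,u):=f\big(z,u,\varphi(z,u)\big).$$
For $z\in D_J$ near $z^*$, we have $v(z)=\varphi(z,u(z))$, and (2) gives
$$F(z,u)\ge F(z,u(z))+\frac\alpha2\|u-u(z)\|^2\quad\text{for $u$ near $u(z)$.}$$
Consequently,
$$\nabla_uF(z,u(z))=0\qquad\text{and}\qquad\nabla^2_{uu}F(z,u(z))\succeq\alpha\,\mathrm{Id}.$$
Letting $z\to z^*$ within $D_J$, we obtain both relations at $(z^*,u^*)$. By the implicit function theorem, the equation $\nabla_uF(z,u)=0$ is therefore equivalent near $(z^*,u^*)$ to $u=\psi(z)$, where $\psi$ is $C^1$. Thus
$$y(z)=\big(\psi(z),\varphi(z,\psi(z))\big)\quad\text{for all $z\in D_J$ near $z^*$.}$$
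If $J=\emptyset$ or $|J|=k$, then $v$ or $u$ is absent, and the corresponding use of the implicit function theorem is omitted. $\square$

## 4 Smoothness of the Constrained Reformulation

The maximization of $\Psi_\alpha(x,\cdot)$ over $\Omega(p)$ splits into the programs
$$\min_{y^\nu}\ \theta_\nu(y^\nu,x^{-\nu})+\frac\alpha2\|y^\nu-x^\nu\|^2\quad\text{s.t.}\quad g^\nu(y^\nu,p^{-\nu})\le0,\qquad\nu=1,\dots,N.\tag{4}$$
Each is an instance of (1) with $z=(x,p)$. In this section we take $D=\{(x,x)\mid x\in W\}$, so that the solution of (4) is the block $y_\alpha^\nu(x)$.

Let $h(p,y)$ be the vector of all constraint values $g_i^\nu(y^\nu,p^{-\nu})$. The next condition is [2, Assumption 3.9].

**Assumption 4.1** *For every set $J$ of indices with $h_J(x^*,y_\alpha(x^*))=0$, the rank of $\{\nabla_yh_j(x,y_\alpha(x))\}_{j\in J}$ is constant for $x\in W$ near $x^*$.*

Taking for $J$ only constraints of player $\nu$, we obtain (3) for that player's program. We now prove the main theorem, which contains [2, Theorem 3.5 and Corollary 3.11].

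**Theorem 4.2** *Let Assumption 1.1 hold, and let $x^*\in W$. Suppose that, for all $x\in W$ near $x^*$, each set $X_\nu(x^{-\nu})$ has a Slater point or equals $\{x^\nu\}$.*

*(a) The functions $y_\alpha$ and $V_\alpha$ are continuous on $W$ near $x^*$.*

*(b) If, in addition, all $\theta_\nu$ and $g^\nu$ are $C^2$ and Assumption 4.1 holds at $x^*$, then $y_\alpha$ and $V_\alpha$ are $PC^1$ on $W$ near $x^*$.*

**Proof.** Since $V_\alpha(x)=\Psi_\alpha(x,y_\alpha(x))$, it is enough to treat each block $y_\alpha^\nu$. Part (a) follows from Lemma 3.1.

In part (b), (R1) holds wherever $X_\nu(x^{-\nu})$ has a Slater point, so Theorem 3.4 supplies finitely many pieces for these $x$. At all other $x\in W$ near $x^*$, we have $y_\alpha^\nu(x)=x^\nu$, which is one more piece. $\square$

One can also assume continuity directly, as in [2, Theorem 3.10].

**Theorem 4.3** *Let Assumption 1.1 hold with $C^2$ data, and let $y_\alpha$ be continuous on $W$ near $x^*\in W$. Then $y_\alpha$ and $V_\alpha$ are $PC^1$ on $W$ near $x^*$ under either of the following conditions:*

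*(a) Assumption 4.1 holds at $x^*$, and the programs (4) with $p=x$ have KKT multipliers for all $x\in W$ near $x^*$.*

*(b) (Janin's condition.) For every $J$ as in Assumption 4.1, the rank of $\{\nabla_yh_j(x,y)\}_{j\in J}$ is constant for $(x,y)\in W\times\mathbb R^n$ near $(x^*,y_\alpha(x^*))$.*

**Proof.** Condition (a) gives (3) and (R1). Under (b), continuity shows that $y_\alpha(x)$ is near $y_\alpha(x^*)$ and that every constraint active at $(x,y_\alpha(x))$ is active at $(x^*,y_\alpha(x^*))$, for $x\in W$ near $x^*$. This gives (3) and (R2). In both cases, Theorem 3.4 applies to every player. $\square$

Assumption 4.1 restricts the gradients only on the graph of $y_\alpha$. It is therefore weaker than Janin's condition, and it does not yield multipliers. The following example shows that Assumption 4.1 and continuity alone do not suffice, contrary to the wording of [2, Theorem 3.10].

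All our examples rely on one observation. If a function is $PC^1$ near $x^*$, then on any ray from $x^*$ in its domain it agrees with one fixed piece along a sequence tending to $x^*$. Along that sequence, its difference quotients converge to the directional derivative of this piece.

**Example 4.4** Take two players with scalar variables and
$$\theta_1=-x_1,\qquad\theta_2=0,\qquad g^1=\big(\max\{0,x_1^2-x_2\}\big)^3,\qquad g^2=-1.$$
The data are convex and $C^2$, and $W=\{x\mid x_1^2\le x_2\}$. On $W$ near $x^*=0$, we have $y_\alpha(x)=(\sqrt{x_2},x_2)$, which is continuous. The gradient of $g^1$ vanishes wherever $g^1\le0$, so Assumption 4.1 holds. However, the difference quotients of $y_\alpha^1$ in the direction $(0,1)$ tend to infinity. Hence $y_\alpha$ is not $PC^1$. $\Diamond$

## 5 Smoothness of the Unconstrained Reformulation

We now use (4), with $\gamma\in\{\alpha,\beta\}$ in place of $\alpha$, on the parameter set
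$$D=\{(x,P_X[x])\mid x\in\mathbb R^n\}.$$
The solution is $\bar y_\gamma^\nu(x)$. The projection enters only through $D$, which was arbitrary in Section 3. For this reason, no implicit function theorem for nonsmooth equations is needed.

Our first result is [2, Theorem 4.1] without its uniform continuity assumption.

**Theorem 5.1** *Let Assumptions 1.1 and 2.2 hold, and let $x^*\in\mathbb R^n$. If each set $X_\nu(P_X[x^*]^{-\nu})$ has a Slater point or is a singleton, then $\bar y_\alpha$, $\bar y_\beta$, and $\bar V_{\alpha\beta}$ are continuous at $x^*$.*

**Proof.** Combine Lemma 3.1 with the continuity of $P_X$. $\square$

The rank condition [2, Assumption 4.2], for the parameter $\gamma$, reads as follows.

**Assumption 5.2** *For every set $J$ of indices with $h_J(P_X[x^*],\bar y_\gamma(x^*))=0$, the rank of $\{\nabla_yh_j(P_X[x],\bar y_\gamma(x))\}_{j\in J}$ is constant for $x\in\mathbb R^n$ near $x^*$.*

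**Theorem 5.3** *Let Assumptions 1.1 and 2.2 hold with $C^2$ data. Let $\bar y_\gamma$ be continuous near $x^*$, and let Assumption 5.2 hold at $x^*$. Suppose that, for all $x$ near $x^*$ and all $\nu$, the parameter $(x,P_X[x])$ is regular for the program of player $\nu$, or $\bar y^\nu_\gamma(x)=P_X[x]^\nu$.*

*Then, near $x^*$, the function $\bar y_\gamma$ is a continuous selection of finitely many functions $x\mapsto G(x,P_X[x])$ with $G$ of class $C^1$. In particular, if $P_X$ is $PC^1$ near $x^*$, then so is $\bar y_\gamma$.*

**Proof.** Apply Theorem 3.4 to each player, and add the piece $(x,p)\mapsto p^\nu$. The last claim follows by composition. $\square$

**Corollary 5.4** *Let Assumptions 1.1 and 2.2 hold with $C^2$ data, and let Assumption 5.2 hold at $x^*$ for $\gamma=\alpha$ and $\gamma=\beta$. Suppose that*

*(a) for all $x$ near $x^*$, each set $X_\nu(P_X[x]^{-\nu})$ has a Slater point or equals $\{P_X[x]^\nu\}$;*

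*(b) $P_X$ is $PC^1$ near $x^*$.*

*Then $\bar V_{\alpha\beta}$ is $PC^1$ near $x^*$.*

**Proof.** By Theorems 5.1 and 5.3, both $\bar y_\alpha$ and $\bar y_\beta$ are $PC^1$ near $x^*$. Moreover, $\bar V_{\alpha\beta}(x)$ is a $C^1$ function of $x$, $\bar y_\alpha(x)$, $\bar y_\beta(x)$, and $P_X[x]$. $\square$

**Remark 5.5** If $W$ is convex, then $X=W$, and every singleton strategy set at $P_X[x]$ has the form required in (a). Condition (b) holds if $X$ is described by finitely many convex $C^2$ inequalities that satisfy Janin's condition at $P_X[x^*]$. To see this, apply Theorem 3.4 with $f(z,y)=\frac12\|y-z\|^2$ and $D=\mathbb R^n$, using (R2). $\Diamond$

In [2, Corollary 4.5], arbitrary singletons are admitted, (b) is not assumed, and the functions $g_i^\nu(y^\nu,\cdot)$ are required to be uniformly continuous. Each of the next two examples satisfies all hypotheses of that corollary and of [2, Theorem 4.4], but violates both conclusions. In each example $\bar y_\alpha=\bar y_\beta$ near $x^*$, so that
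$$\bar V_{\alpha\beta}(x)=\frac{\beta-\alpha}2\|x-\bar y_\alpha(x)\|^2+c\|x-P_X[x]\|^2.\tag{5}$$

**Example 5.6** Here (b) holds, but the singletons are not of the form in (a). Take two players with scalar variables, $\theta_1=\theta_2=0$, $g^2=-1$, and
$$g^1(x)=x_1^4-4x_1\sin^2x_2+3|\sin x_2|^{8/3}.$$
This function is $C^2$, convex in $x_1$, and periodic in $x_2$. With $a:=|\sin x_2|^{2/3}$, it equals $(x_1-a)^2(x_1^2+2ax_1+3a^2)$. Hence $X_1(x_2)=\{a\}$, and $\partial g^1/\partial x_1$ vanishes at $x_1=a$. It follows that $X=[0,1]\times\mathbb R$ and that Assumptions 2.2 and 5.2 hold.

Near $x^*=(\frac12,0)$, the projection is the identity and $\bar y_\gamma(x)=(a,x_2)$. By (5),
$$\bar V_{\alpha\beta}(x)=\frac{\beta-\alpha}2\big(x_1-|\sin x_2|^{2/3}\big)^2 .$$
The difference quotients of $\bar y^1_\alpha$ and $\bar V_{\alpha\beta}$ at $x^*$ in the direction $(0,1)$ tend to $+\infty$ and $-\infty$, respectively. Neither function is $PC^1$. $\Diamond$

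**Example 5.7** Here (a) holds, but (b) fails. Write $x=(s,r,t,u)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^2$, and put $\rho(t,u):=\sqrt{1+\|u\|^2}-\sqrt{1+t^2}$. Consider the game
$$\begin{array}{lll}
\text{Player 1:}&\min\limits_s\ -2\beta s&\text{s.t.}\quad r-s\le0,\quad r-s+\rho(t,u)\le0,\quad s-1-t\le0,\\[2pt]
\text{Player 2:}&\min\limits_{r,t,u}\ 0&\text{s.t.}\quad s-r\le0,\quad -t\le0.
\end{array}$$
All constraints are smooth, globally Lipschitz, and affine in the variables of the respective player. Their gradients with respect to these variables are constant, so Assumption 5.2 holds. The set
$$W=\{x\mid s=r\le1+t,\ \|u\|\le t\}$$
is nonempty, closed, and convex. Thus $X=W$, and Assumption 2.2 holds.

Let $x$ be near $x^*=0$, and put $p:=P_X[x]$. Both strategy sets at $p$ have Slater points, and that of player 1 is $[p_r,1+p_t]$. For $\gamma\in\{\alpha,\beta\}$, the unconstrained minimizer in (4) for player 1 is $s+2\beta/\gamma\ge s+2$. Therefore
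$$\bar y_\gamma(x)=\big(1+p_t,\ \max\{r,p_s\},\ \max\{t,0\},\ u\big).$$
For $x=(0,0,0,u)$, we have $p=(0,0,\frac12\|u\|,\frac12u)$, and (5) yields
$$\bar y_\alpha^1(x)=1+\tfrac12\|u\|,\qquad \bar V_{\alpha\beta}(x)=\frac{\beta-\alpha}2\Big(1+\tfrac12\|u\|\Big)^2+\frac c2\|u\|^2 .$$
If either function were $PC^1$ near $0$, the observation before Example 4.4 would give finitely many linear forms on $\mathbb R^2$ such that $\|u\|$ agrees with one of them at each $u$. This is impossible, because a linear form equals $1$ at no more than two points of the unit circle. $\Diamond$

## 6 Final Remarks

Under the hypotheses of [2, Corollary 3.11], the $PC^1$ property of the constrained reformulation follows from one inequality, (2), and two applications of the classical implicit function theorem. The proof is not affected by Example 4.4, because a singleton strategy set at a point of $W$ contributes the smooth piece $x\mapsto x^\nu$ whether or not multipliers exist.

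For the unconstrained reformulation, the same argument works under conditions (a) and (b) of Corollary 5.4. Examples 5.6 and 5.7 show that neither the form of the singletons in (a) nor condition (b) can simply be dropped.
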